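\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\defeq}{\coloneqq}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\AT}{\operatorname{AT}}
\newcommand{\wt}{\operatorname{wt}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcounter{algorithm}

\title{Nearly Tight Query Bounds for Affine Finite-Max Optimization\\
with Near-Active Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

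\begin{abstract}
We study how many of $N$ affine functions must be read to minimize their
maximum over $\R^d$ to accuracy $\varepsilon$.  We assume that at every
$\varepsilon$-optimal point the $k$ largest values are on average within
$\varepsilon/4$ of the maximum.  Gladin, Popova and Babinskii introduced this
near-activity condition and gave an $\Omega(N/k)$ lower bound.  We show that
the worst-case query complexity is $(N/k)\,m^{1-o(1)}$ as
$m=\min\{d,k,N/k\}\to\infty$.  In particular, one uniform sample of
$O((N/k)^2)$ components suffices for every dimension, accuracy and
conditioning, and the exponent $2$ cannot be lowered.  The lower bound holds
even if all slopes are known in advance.  It also shows that the power
$\varepsilon^{-2}$ in the cost of the sampled-max subgradient method is optimal
for $1$-Lipschitz affine components on the unit ball when
$\varepsilon^{-2}\le m$.  Its proof constructs codes of almost linear dimension
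whose relative distance $1-o(1)$ is certified by a linear program of almost
linear size.  Finally, $O((N/k)\log(2N/k))$ components suffice if the
near-activity gap is at most a small multiple of
$\varepsilon^3/((W+\varepsilon)^2\log 2N)$, where $W$ is the spread of the
component values at $\varepsilon$-optimal points.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

We consider minimizing $F(x)=\max_{i\le N}f_i(x)$ when $N$ is so large that
reading all components is the main expense.  Our focus is on affine components
$f_i(x)=\langle a_i,x\rangle+b_i$, which we call rows.  This case includes
discretized Chebyshev approximation and linear-phase minimax filter design.

A single unread component can change the maximum arbitrarily, so any saving
requires structure.  \citet{GPB2026} proposed a condition that is motivated by
fine grids: throughout the $\varepsilon$-optimal set, the average of the $k$
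largest components is within $\varepsilon/4$ of the maximum.  For
$G$-Lipschitz components on a domain of radius $R$, their Sampled-Max
Subgradient Method (SMax--SGM) then uses
$\widetilde O((N/k)(GR/\varepsilon)^2)$ component values.  They also show, with
affine instances on an interval, that $\Omega(N/k)$ values can be necessary.
They leave the factor between the two bounds open.

The quantity $N/k$ is the cost of finding one nearly maximal component at one
point.  The question is therefore how many times this cost must be paid.
Subgradient steps pay it $(GR/\varepsilon)^2$ times, and classical constraint
sampling pays it $d$ times.  Both numbers can be large.  Near-activity on a
whole convex set is a strong requirement on affine functions, however, and one
might hope to pay only a logarithmic number of times.

We show that the answer lies between these possibilities.  Without constraints,
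$O(N/k)$ payments always suffice, regardless of $d$, $G$, $R$ and
$\varepsilon$.  When $d$ and $k$ are at least $N/k$, almost this many can be
necessary.  For $k=\lceil N^\alpha\rceil$ with fixed $0<\alpha<1$, and with no
restriction on the dimension, the complexity is therefore
\[
    N^{\min\{1,\,2-2\alpha\}+o(1)}.
\]
Thus near-activity alone gives a polynomial saving over reading every row
exactly when $\alpha>1/2$.

Our contributions are:
\begin{itemize}
    \item For affine components we prove a lower bound of
    $(N/k)\,m^{1-o(1)}$ value queries, where
    $m=\min\{d,k,N/k,(GR/\varepsilon)^2\}\to\infty$.  It holds on $\R^d$ and on
    the ball of radius $R$, for randomized algorithms with unlimited
    subgradient queries, and with a near-activity gap of $o(\varepsilon)$.
    This is our main result.  It rests on a construction of codes with small
    linear-programming certificates of distance.
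    \item For unconstrained problems we show that near-activity forces the
    slopes to have rank at most $2N/k$.  Constraint sampling then matches the
    lower bound up to a factor $m^{o(1)}$.  The argument extends to convex
    functions of a bounded number of linear forms.
    \item For unconstrained affine problems with a sufficiently small gap, we
    show that $F$ is governed near its minimum by at most $2N/k$ clusters of
    almost identical rows.  A sample of size $O((N/k)\log(2N/k))$ then
    suffices in every dimension.
\end{itemize}

\paragraph{Notation.}
We put $[N]\defeq\{1,\ldots,N\}$ and write $\one[\cdot]$ for an indicator.
Logarithms are natural, $\F_q$ is the field with $q$ elements, and $\Z_\ell$ is
the cyclic group of order $\ell$.  For $c\in\F_q^n$, the relative weight
$\wt(c)$ is the fraction of its coordinates that are nonzero.

\paragraph{Organization.}
Earlier work is discussed in Section~\ref{sec:related}.
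Section~\ref{sec:results} states the upper and lower bounds,
Section~\ref{sec:chebyshev} applies them to Chebyshev approximation, and
Section~\ref{sec:conclusion} describes what remains open.  The appendix
contains the proofs.

\section{Related Work}
\label{sec:related}

For general Lipschitz convex components, the first-order complexity is
$\widetilde\Theta(N\varepsilon^{-2/3}+\varepsilon^{-2})$ in high dimension
\citep{Carmon2021,Asi2021}.  An affine component is determined by one value and
one gradient, so in our setting only bounds below $N$ are of interest.
\citet{GPB2026} obtain such bounds from near-activity.  We use their condition,
their separation of value and subgradient queries, and their segment argument
for leaving a sublevel set.  \citet{Renegar2021} use sampled Polyak steps to
satisfy most constraints approximately.  \citet{Levy2020} prove a lower bound
of order $\alpha^{-1}\varepsilon^{-2}$ for minimizing conditional value at risk
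at level $\alpha$, but impose no near-activity on the instances.

Solving a random subproblem is a classical technique
\citep{Clarkson1995,Gartner2001,Calafiore2005}.  The solution for $s$ sampled
constraints violates an expected fraction $O(d/s)$ of all constraints, which
gives $O(dN/k)$ queries under near-activity.  The sampling step of our first
upper bound is this known argument.  What we add is a bound on the effective
dimension, proved by a leverage-score computation.  Sampling for the uniform
norm is also studied in approximation theory and regression
\citep{Kashin2021,Meyer2022,Krieg2024,Dai2026}.  Those results concern a whole
function space, whereas our hypothesis concerns only near-optimal residuals.

Our lower bound is related to linear-programming decoding \citep{Feldman2005}.
The property we need is an additive analogue of max-fractional distance close
to the block length.  For the standard relaxation of regular low-density
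parity-check codes, this distance is sublinear \citep{Vontobel2005}.  We combine
three standard operations: tensor products, grouping of symbols to amplify
distance \citep{Alon1992}, and concatenation \citep{Forney1966}.  Our
certificates are sums of nonnegative local functions, as in the hierarchy of
\citet{Sherali1990}.  Line-by-line reasoning about locally consistent
distributions also appears in no-signaling proof systems \citep{Kalai2014}.
The difficulty here is to keep the whole certificate almost linear in the
dimension of the code.

Table~\ref{tab:bounds} compares the bounds that apply under near-activity.

\begin{table}[ht]
\centering\small
\caption{Query bounds under condition~\eqref{eq:near-active}, at constant
success probability.  In the last row,
$m=\min\{d,k,N/k,(GR/\varepsilon)^2\}\to\infty$.}
\label{tab:bounds}
\smallskip
\begin{tabular}{lll}
\toprule
Result & Setting & Queries\\
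\midrule
SMax--SGM \citep{GPB2026} & convex, bounded domain
  & $\widetilde O((N/k)(GR/\varepsilon)^2)$\\
Constraint sampling & affine & $O((N/k)\,d)$\\
Theorem~\ref{thm:quadratic} & affine, $\R^d$ & $O((N/k)\min\{d,N/k\})$\\
Theorem~\ref{thm:linear} & affine, $\R^d$, gap as in~\eqref{eq:small-gap}
  & $O((N/k)\log(2N/k))$\\
\midrule
Lower bound of \citet{GPB2026} & affine, interval & $\Omega(N/k)$\\
Theorem~\ref{thm:lower} & affine, $\R^d$ or ball & at least $(N/k)\,m^{1-o(1)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{One-Sample Guarantees and a Nearly Matching Lower Bound}
\label{sec:results}

Let $f_1,\ldots,f_N:\R^d\to\R$ be convex, and suppose that $F=\max_if_i$ attains
its minimum $F^\star$ over $\X$ at a point $x^\star$.  The domain is $\X=\R^d$
everywhere except in Theorem~\ref{thm:lower}, which also allows a ball.  Let
$\AT_k(x)$ be the average of the $k$ largest numbers among
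$f_1(x),\ldots,f_N(x)$.  Following \citet{GPB2026}, put
$\X_\varepsilon\defeq\{x\in\X:F(x)\le F^\star+\varepsilon\}$ and
\[
    \gap_k(\X_\varepsilon)\defeq\sup_{x\in\X_\varepsilon}[F(x)-\AT_k(x)],
    \qquad
    W(\X_\varepsilon)\defeq\sup_{x\in\X_\varepsilon}[F(x)-\min_if_i(x)].
\]
Given $N,k,d$ and $\varepsilon>0$, the task is to find a point of
$\X_\varepsilon$ under the near-activity condition
\begin{equation}
    \gap_k(\X_\varepsilon)\le\varepsilon/4.
    \label{eq:near-active}
\end{equation}

Oracles are exact.  For an affine component, a \emph{row query} returns
$(a_i,b_i)$ and costs one value query and one subgradient query.  More
generally, we say that a component has \emph{rank at most $r$} if
$f_i(x)=\varphi_i(A_ix)$ for a matrix $A_i\in\R^{r\times d}$ and a convex
$\varphi_i:\R^r\to\R$.  Affine functions and their absolute values have rank at
most one.  Moduli of complex affine residuals have rank at most two.

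Both upper bounds use the following form of constraint sampling.

\begin{center}
\refstepcounter{algorithm}\label{alg:sample}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Algorithm \thealgorithm: Sample and solve}\\
\textbf{Input:} sample size $s$ and accuracy $\varepsilon$.\smallskip

\begin{tabular}{@{}r@{\hspace{0.6em}}p{0.9\linewidth}@{}}
1: & Draw a list $S$ of $s$ independent uniform indices from $[N]$.\\
2: & Put $F_S=\max_{i\in S}f_i$ and compute $v_S=\inf_xF_S(x)$.
     If $v_S=-\infty$, return $0$.\\
3: & Return the point of least Euclidean norm in
     $\{x:F_S(x)\le v_S+\varepsilon/4\}$.
\end{tabular}
\end{minipage}}
\end{center}

For affine components this takes $s$ row queries, one linear program and one
convex quadratic program.  For other components, $s$ bounds the number of
components accessed, but not the number of times each is evaluated.

\subsection{Upper Bounds}

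Near-activity limits the number of directions in which the components can vary.

\begin{proposition}
\label{prop:rank}
Let $\X=\R^d$, let all components have rank at most $r$, and
assume~\eqref{eq:near-active}.  Then there is a subspace of dimension at most
$2r^2N/k$ such that every $f_i(x)$ depends only on the orthogonal projection of
$x$ onto it.
\end{proposition}

For example, an unconstrained affine problem whose slopes span $\R^d$ can
satisfy~\eqref{eq:near-active} only if $k\le2N/d$.

\begin{theorem}
\label{thm:quadratic}
Under the assumptions of Proposition~\ref{prop:rank}, let $\beta\in(0,1)$ and
\[
    s\ge\frac{4N}{\beta k}\left(1+\min\left\{d,\frac{2r^2N}{k}\right\}\right).
\]
Then Algorithm~\ref{alg:sample} returns a point of $\X_\varepsilon$ with
probability at least $1-\beta$.
\end{theorem}

Both proofs are in Appendix~\ref{app:quadratic}.  When the gap is much smaller,
the second factor $N/k$ can be replaced by a logarithm.

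\begin{theorem}
\label{thm:linear}
Let $\X=\R^d$, let the components be affine, and suppose that
$W\defeq W(\X_\varepsilon)$ is finite and
\begin{equation}
    \gap_k(\X_\varepsilon)\le
    \frac{10^{-5}\,\varepsilon^3}{(W+\varepsilon)^2\,(2+\log N)}.
    \label{eq:small-gap}
\end{equation}
If $\beta\in(0,1)$ and $s\ge(2N/k)\log(2N/(\beta k))$, then
Algorithm~\ref{alg:sample} returns a point of $\X_\varepsilon$ with probability
at least $1-\beta$.
\end{theorem}

Appendix~\ref{app:linear} gives the proof.  Close to any point there is a point
at which a smooth function touches $F$ from above.  All rows that are nearly
active there have nearly the same slope.  They form a cluster of at least
$k/2$ rows, and it is enough for the sample to meet at most $2N/k$ such
clusters.

\subsection{Lower Bound}

Under~\eqref{eq:near-active} alone, Theorem~\ref{thm:quadratic} is essentially
optimal for affine components.

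\begin{theorem}
\label{thm:lower}
For every $\delta\in(0,1)$ there is $m_0$ with the following property.  Let
$N,k,d$ be positive integers and let $G,R,\varepsilon>0$ satisfy
\[
    m\defeq\min\left\{d,\;k,\;\frac Nk,\;
    \frac{G^2R^2}{\varepsilon^2}\right\}\ge m_0.
\]
Let $\X$ be $\R^d$ or the Euclidean ball of radius $R$ about the origin.  There
is a family of affine instances that all have the same slopes
$a_1,\ldots,a_N$, with $\|a_i\|_2\le G$.  Each instance has $F^\star=0$, has a
minimizer of norm at most $R$, and satisfies
\[
    \gap_k(\X_\varepsilon)\le\frac{\varepsilon}{(\log m)^{1/3}}
    \le\frac\varepsilon4,
    \qquad
    W(\X_\varepsilon)\le m^\delta\varepsilon.
\]
Suppose a randomized algorithm makes at most $\mathsf Q_{\rm val}$ value queries
and any number of subgradient queries, and returns a point of $\X_\varepsilon$
with probability at least $2/3$ on each instance.  Then
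\[
    \mathsf Q_{\rm val}\ge\frac Nk\,m^{1-\delta}.
\]
\end{theorem}

When $(GR/\varepsilon)^2\le\min\{d,k,N/k\}$, the bound reads
$(N/k)(GR/\varepsilon)^{2-2\delta}$.  In this range the power of $1/\varepsilon$
in the SMax--SGM guarantee cannot be reduced, even for affine components.  If
$G$ and $R$ are unrestricted, we obtain a two-sided statement.

\begin{corollary}
\label{cor:tight}
Let $\mathsf Q(N,k,d)$ be the least number of row queries with which a
randomized algorithm finds a point of $\X_\varepsilon$, with probability at
least $2/3$, on every affine instance on $\R^d$
satisfying~\eqref{eq:near-active}.  As $m=\min\{d,k,N/k\}\to\infty$,
\[
    \frac Nk\,m^{1-o(1)}\le\mathsf Q(N,k,d)\le37\,\frac Nk\,m.
\]
\end{corollary}

The upper bound follows by taking the cheaper of reading all rows and using
Theorem~\ref{thm:quadratic} with $r=1$ and $\beta=1/3$.

We now explain the construction behind Theorem~\ref{thm:lower}.  The minimizer
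encodes a secret codeword $c^\star$.  A point $x$ acts like a distribution over
codewords, and the informative rows measure the probability $e_j(x)$ that
symbol $j$ differs from $c_j^\star$.  There are about $k$ such rows.  Finding one
costs about $N/k$ queries and reveals only one symbol.

Near-activity requires $\max_je_j(x)$ to be close to the average of the
$e_j(x)$.  This holds for true distributions on a code of relative distance
close to one.  Additional rows, which do not depend on the secret, must enforce
it at every near-optimal $x$.  We repeat each of those rows $k$ times so that
it respects near-activity too, and so we can afford only $N/k$ of them.  We
therefore need a code whose distance is proved by scarcely more linear
inequalities than its dimension.

To state this precisely, let $C\subseteq\F_q^n$ be a linear code equipped with a
finite family of linear maps on $C$, called \emph{views}.  A \emph{cell} is a
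nonempty fiber $Z$ of a view, and its \emph{density} is $\mu(Z)\defeq|Z|/|C|$.
A real function on $C$ is \emph{certified} if it is a nonnegative linear
combination of indicators of cells.

\begin{proposition}
\label{prop:code}
Fix $\theta\in(0,1/2)$.  For all sufficiently large $m$ there are a linear code
$C\subseteq\F_q^n$, a family of views that includes every coordinate map, and a
number $\eta=\Theta((\log m)^{-1/2})$, such that:
\begin{enumerate}
    \item[(i)] $n\le m$, $\;8\le q=O((\log m)^{3/2})$, and
    $\dim C\ge m^{1-2\theta}$;
    \item[(ii)] there are at most $m^{1-\theta+o(1)}$ cells, each of density at
    least $m^{-o(1)}$;
    \item[(iii)] for every $j\in[n]$, the function
    $c\mapsto\wt(c)+\eta-\one[c_j\ne0]$ is certified.
\end{enumerate}
The implicit constants and the $o(1)$ terms depend on $\theta$.
\end{proposition}

A tensor power of a short Reed--Solomon code, with whole lines as views, does
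not suffice.  To keep the number of cells small, a line can have dimension at
most about $\log m$.  Then about $\log m/\log\log m$ tensor factors are needed.
Each must have relative distance very close to one, and the resulting losses in
rate multiply to a power of $m$.

We instead combine a constant number of factors of higher rate.  We amplify
their distance with one list of random shifts that is shared by all of these
factors, so its cost in rate is paid once for the group.  The amplification
still has a local proof.  We then take a tensor power of the amplified code.
Appendix~\ref{app:code} proves Proposition~\ref{prop:code}, and
Appendix~\ref{app:lower} deduces Theorem~\ref{thm:lower}.

\section{Chebyshev Approximation}
\label{sec:chebyshev}

Consider $F(x)=\|Ax-y\|_\infty$ on $\R^d$, with components
$|\langle a_i,x\rangle-y_i|$ and $F^\star>0$.  For a relative accuracy
$\xi\in(0,1]$, put $\varepsilon=\xi F^\star$.  Then $\X_\varepsilon$ is the set
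of $(1+\xi)$-approximate solutions.  As before, $\varepsilon$ is given.

\begin{corollary}
\label{cor:chebyshev}
The following hold for finding a point of $\X_\varepsilon$ with probability at
least $2/3$.
\begin{enumerate}
    \item[(a)] If $\gap_k(\X_\varepsilon)\le\xi F^\star/4$, then
    $O((N/k)^2)$ uniformly sampled pairs $(a_i,y_i)$ suffice.
    \item[(b)] There is an absolute constant $c_0>0$ such that, if
    $\gap_k(\X_\varepsilon)\le c_0\xi^3F^\star/\log(2N)$, then
    $O((N/k)\log(2N/k))$ such pairs suffice.
    \item[(c)] Fix $\delta\in(0,1)$, let $m=\min\{d,k,N/k\}$ be sufficiently
    large, and let $\xi=m^{-\delta}$.  Under the hypothesis of \textup{(a)},
    every algorithm must read at least $(N/k)\,m^{1-\delta}$ entries of $y$ in
    the worst case, even if it knows $A$.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:chebyshev}.  Part (c) covers adaptive
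algorithms and every sampling distribution computed from the design matrix.

\section{Conclusion}
\label{sec:conclusion}

For unconstrained affine problems satisfying~\eqref{eq:near-active}, solving one
uniformly sampled subproblem, or the full problem when that is smaller, is
optimal in the worst case up to a subpolynomial factor.  The dimension-free
cost is quadratic in $N/k$, capped at $N$.  It becomes nearly linear in $N/k$
under the stronger condition~\eqref{eq:small-gap}.

The lower bound is asymptotic.  It loses a factor $m^{o(1)}$, and its threshold
$m_0$ is very large.  We do not determine the complexity for gaps between
\eqref{eq:small-gap} and those in Theorem~\ref{thm:lower}, or the sharp exponent
when $W/\varepsilon$ is bounded.  Our upper bounds do not cover active domain
constraints, such as the coefficient box in the calibration experiment of
\citet{GPB2026}.

\appendix

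\section{Effective Dimension and the Quadratic Upper Bound}
\label{app:quadratic}

\begin{lemma}
\label{lem:many}
Let $\gamma=\gap_k(\X_\varepsilon)\le\varepsilon/4$.  If $x\in\X_\varepsilon$, at
least $k/2$ components satisfy $f_i(x)\ge F(x)-2\gamma$.  If
$x\notin\X_\varepsilon$, at least $k/2$ components satisfy
$f_i(x)\ge F^\star+\varepsilon/2$.
\end{lemma}

\begin{proof}
The first claim is Markov's inequality for the deficits $F(x)-f_i(x)$ of the $k$
largest components.  For the second, take $z$ on the segment from $x^\star$ to
$x$ with $F(z)=F^\star+\varepsilon$.  At least $k/2$ components satisfy
$f_i(z)\ge F^\star+\varepsilon/2>f_i(x^\star)$.  For these, convexity gives
$f_i(x)\ge f_i(z)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
Let $p_i$ be the gauge of $\{v:f_i(x^\star+v)\le F^\star+\varepsilon\}$, which
is a closed convex neighborhood of the origin.  Suppose $\max_ip_i(v)=1$.  Then
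$F(x^\star+v)=F^\star+\varepsilon$, and convexity gives
$f_i(x^\star+v)\le F^\star+p_i(v)\varepsilon$ for every $i$.
By~\eqref{eq:near-active}, some $k$ of the numbers $p_i(v)$ have average at
least $3/4$, so $\sum_ip_i(v)^2\ge9k/16\ge k/2$.

Put $\bar p_i(v)=\max\{p_i(v),p_i(-v)\}$.  By homogeneity, applied to $v$ and
$-v$,
\begin{equation}
    \sum_i\bar p_i(v)^2\ge\frac k2\max_i\bar p_i(v)^2
    \qquad\text{for all }v\in\R^d.
    \label{eq:flat}
\end{equation}
Each $\bar p_i$ is a seminorm that vanishes on $\ker A_i$.  John's theorem gives
a positive semidefinite matrix $H_i$ of rank at most $r$ with
$\bar p_i(v)^2\le v^\top H_iv\le r\,\bar p_i(v)^2$.  For $H=\sum_iH_i$,
inequality~\eqref{eq:flat} implies $H_i\preceq(2r/k)H$.  With $H^+$ denoting the
pseudoinverse,
\[
    \operatorname{rank}H=\sum_i\operatorname{tr}(H^+H_i)
    \le N\cdot r\cdot\frac{2r}{k}.
\]
If $v\in\ker H$, then every $f_i$ is bounded above on the line $x^\star+\R v$.
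A finite convex function that is bounded above on a line is constant on every
parallel line.  Hence the range of $H$ is the required subspace.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quadratic}]
All least-norm points below lie in the subspace of Proposition~\ref{prop:rank}.
We work in that subspace, whose dimension is $d_*\le\min\{d,2r^2N/k\}$.  For the
analysis, define
\[
    t_S=\max\{v_S,F^\star-\varepsilon\}+\varepsilon/4\le F^\star+\varepsilon/4,
\]
and let $x_S$ be the least-norm point of $\{F_S\le t_S\}$.  Call $i\in[N]$ a
violator if $f_i(x_S)>t_S$.

Suppose there are fewer than $k/2$ violators.  The second part of
Lemma~\ref{lem:many} gives $x_S\in\X_\varepsilon$, and the first part then gives
$t_S\ge F^\star-\varepsilon/2$.  Hence $t_S=v_S+\varepsilon/4$, and the
algorithm returns $x_S$.  It remains to bound the number of violators.

Let $U$ be a list of $s+1$ independent uniform indices, and let $U_j$ be this
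list with its $j$th entry removed.  Call $j$ essential if that entry is a
violator for $U_j$.  In this case $(t_{U_j},x_{U_j})\ne(t_U,x_U)$, and there are
two possibilities.

\emph{First, $t_{U_j}<t_U$.}  Then $v_{U_j}<v_U$.  Choose a real $w<v_U$ that
exceeds $v_{U_j}$ for all such $j$.  The sets $\{f_i\le w\}$, $i\in U$, have
empty intersection, so by Helly's theorem some subfamily of at most $d_*+1$ of
them does too.  Removing the $j$th set from the full family makes the
intersection nonempty.  Thus every such $j$ belongs to this subfamily.

\emph{Second, $t_{U_j}=t_U$.}  Then $\|x_{U_j}\|_2<\|x_U\|_2$.  Apply the same
argument to the sets $\{f_i\le t_U\}$, $i\in U$, together with the open ball of
radius $\|x_U\|_2$.  Again there are at most $d_*+1$ such $j$.

So at most $2(d_*+1)$ positions are essential.  By exchangeability, the expected
fraction of violators for $S$ is at most $2(d_*+1)/(s+1)$.  By Markov's
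inequality, the probability of at least $k/2$ violators is at most
$4(d_*+1)N/(k(s+1))\le\beta$.
\end{proof}

\section{Clustering under a Small Gap}
\label{app:linear}

Assume the hypotheses of Theorem~\ref{thm:linear}.  Define a pseudometric on
rows by
\[
    \operatorname{dist}(i,j)=\sup_{y\in\X_\varepsilon}|f_i(y)-f_j(y)|.
\]
Call row $j$ \emph{central} if at least $k/2$ rows lie within distance
$\varepsilon/8$ of it.  The next proof uses a perturbed maximization in the
spirit of the smooth variational principle of \citet{Borwein1987}.

\begin{lemma}
\label{lem:central}
For every $x\in\X_{7\varepsilon/8}$ there is a central row $j$ with
$f_j(x)\ge F(x)-\varepsilon/8$.
\end{lemma}

\begin{proof}
Let $A$ be the matrix of slopes, $\gamma=\gap_k(\X_\varepsilon)$, and
$p=2+\log N$.  Then
$\|\cdot\|_\infty\le\|\cdot\|_p\le e\|\cdot\|_\infty$ on $\R^N$.  Put
$\psi(v)=8\|Av\|_p^2/\varepsilon$.  For $p\ge2$, the function
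$\frac12\|\cdot\|_p^2$ is $(p-1)$-smooth with respect to $\|\cdot\|_p$
\citep{Ball1994}.  Therefore
\begin{equation}
    \psi(v+h)\le\psi(v)+\langle\nabla\psi(v),h\rangle+p\,\psi(h)
    \qquad\text{for all }v,h.
    \label{eq:smooth}
\end{equation}

Let $v$ maximize $F(x+v)-\psi(v)$.  A maximizer exists because this function
depends only on $Av$ and tends to $-\infty$ as $\|Av\|_p\to\infty$.  Put
$x'=x+v$.  Comparison with $v=0$ gives
\[
    0\le\psi(v)\le F(x')-F(x)\le\|Av\|_p.
\]
Hence $\|Av\|_p\le\varepsilon/8$ and $x'\in\X_\varepsilon$.  Let $j$ be a
maximal row at $x'$.  Then
$f_j(x)\ge F(x')-\varepsilon/8\ge F(x)-\varepsilon/8$.

We show that $j$ is central.  Maximality of $v$ and~\eqref{eq:smooth} give
\[
    F(x'+h)\le f_j(x')+\langle\nabla\psi(v),h\rangle+p\,\psi(h).
\]
Since $f_j\le F$, letting $h\to0$ shows that $\nabla\psi(v)=a_j$.  Consequently
$f_i(x'+h)-f_j(x'+h)\le p\,\psi(h)$ for all $i$ and $h$.

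By Lemma~\ref{lem:many}, at least $k/2$ rows $i$ satisfy
$-2\gamma\le f_i(x')-f_j(x')\le0$.  For such a row, replacing $h$ by
$\pm\lambda h$ gives
\[
    |\langle a_i-a_j,h\rangle|
    \le\inf_{\lambda>0}\left[\frac{2\gamma}{\lambda}+\lambda p\,\psi(h)\right]
    =8\|Ah\|_p\sqrt{\gamma p/\varepsilon}.
\]
On $\X_\varepsilon$ all component values lie in
$[F^\star-W,F^\star+\varepsilon]$.  Thus $\|A(y-x')\|_p\le e(W+\varepsilon)$ for
$y\in\X_\varepsilon$, and~\eqref{eq:small-gap} yields
\[
    \operatorname{dist}(i,j)
    \le2\gamma+8e(W+\varepsilon)\sqrt{\gamma p/\varepsilon}
    \le\bigl(2\cdot10^{-5}+8e\cdot10^{-5/2}\bigr)\varepsilon
    <\varepsilon/8.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Choose a maximal family of central rows with pairwise distances greater than
$\varepsilon/4$.  The balls of radius $\varepsilon/8$ about them are disjoint
and contain at least $k/2$ rows each, so there are at most $2N/k$ of them.  The
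sample meets all these balls except with probability at most
$(2N/k)e^{-sk/(2N)}\le\beta$.

On this event, every central row is within distance $3\varepsilon/8$ of a
sampled row.  Lemma~\ref{lem:central} then gives
\begin{equation}
    F_S\ge F-\varepsilon/2\qquad\text{on }\X_{7\varepsilon/8}.
    \label{eq:uniform}
\end{equation}
Let $F_S(y)\le F^\star+\varepsilon/4$.  If $y\notin\X_{7\varepsilon/8}$, some $z$
on the segment from $x^\star$ to $y$ has $F(z)=F^\star+7\varepsilon/8$.
Convexity gives $F_S(z)\le F^\star+\varepsilon/4$, which
contradicts~\eqref{eq:uniform}.  So every such $y$ lies in
$\X_{7\varepsilon/8}$.  It follows that
$F^\star-\varepsilon/2\le v_S\le F^\star$ and that the returned point lies in
$\X_\varepsilon$.
\end{proof}

\section{Codes with Small Distance Certificates}
\label{app:code}

\subsection{The base code}

Fix an integer $g\ge2$, let $h\ge2$ be a power of two, and set
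\[
    \ell=h^g,\qquad q=\ell^3,\qquad t=g^2,\qquad L=(3g)^t.
\]
Let $C_0\subseteq\F_q^{\Z_\ell}$ be a Reed--Solomon code of length $\ell$ and
dimension $\ell/h$, with its coordinates labeled arbitrarily by $\Z_\ell$.  A
nonzero word of $C_0$ vanishes on less than a fraction $1/h$ of the coordinates.
The tensor power $C_0^{\otimes t}$ consists of the arrays $P:\Z_\ell^t\to\F_q$
whose restriction to every axis-parallel line belongs to $C_0$.  Its dimension
is $(\ell/h)^t=\ell^{g^2-g}$.

For $u\in\Z_\ell^t$ and $z\in\Z_\ell^{3g}$, the \emph{block} $B(u,z)$ is the
list of the $L$ points
\[
    (u_1+z_{\alpha_1},\ldots,u_t+z_{\alpha_t}),
    \qquad\alpha\in[3g]^t,
\]
in lexicographic order of $\alpha$, with repetitions kept.  The same shifts $z$
are used on every axis.  Writing the block as $(v^1,\ldots,v^L)$, define
\[
    c_{u,z,y}(P)=\sum_{\nu=1}^LP(v^\nu)\,y^{\nu-1},
    \qquad y\in\F_q.
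\]
The base code $C_1$ is the image of $C_0^{\otimes t}$ under the linear map
$P\mapsto c(P)$.  Its length is $n_1=\ell^{t+3g}q=\ell^{g^2+3g+3}$.

For a real function $\Phi$ on $C_0^{\otimes t}$, write $\Phi\succeq_w0$ if
$\Phi$ is a finite sum of functions that are nonnegative on $C_0^{\otimes t}$
and each depend on at most $w$ entries of $P$.

\begin{lemma}
\label{lem:base}
Let $\eta_1=2L/\ell^3$.  The map $P\mapsto c(P)$ is injective if $\eta_1<1$.
For every coordinate $j$ of $C_1$,
\[
    \wt(c(P))+\eta_1-\one[c_j(P)\ne0]\succeq_{2L\ell}0.
\]
\end{lemma}

\begin{proof}
We first show that for every fixed $v\in\Z_\ell^t$,
\begin{equation}
    \Phi_v(P)\defeq\wt(c(P))+\eta_1-\one[P(v)\ne0]\succeq_{L\ell}0.
    \label{eq:entry}
\end{equation}
This implies the injectivity claim, because it gives $\wt(c(P))\ge1-\eta_1$ for
$P\ne0$.

Given $(u,z)$, an axis $\tau\in[t]$ and a prefix $\alpha\in[3g]^{\tau-1}$,
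consider the line
\[
    \Lambda_{\tau,\alpha}=
    \{(u_1+z_{\alpha_1},\ldots,u_{\tau-1}+z_{\alpha_{\tau-1}},\;\omega,\;
    v_{\tau+1},\ldots,v_t):\omega\in\Z_\ell\}.
\]
There are $\sum_{\tau=1}^t(3g)^{\tau-1}\le L$ pairs $(\tau,\alpha)$.  Let
$M_{\tau,\alpha}$ be the indicator that $P$ is not identically zero on
$\Lambda_{\tau,\alpha}$ but vanishes at all its points with
$\omega\in\{u_\tau+z_1,\ldots,u_\tau+z_{3g}\}$.  We combine three local
inequalities.

\emph{Step 1: from an entry to a block.}  For each $(u,z)$,
\begin{equation}
    \one[P|_{B(u,z)}\ne0]+\sum_{\tau,\alpha}M_{\tau,\alpha}-\one[P(v)\ne0]
    \succeq_{L\ell}0.
    \label{eq:step1}
\end{equation}
To see this, suppose that $P(v)\ne0$ and that all $M_{\tau,\alpha}$ vanish.  The
line with $\tau=1$ contains $v$.  So for some $\alpha_1$, the array $P$ is
nonzero at $(u_1+z_{\alpha_1},v_2,\ldots,v_t)$.  This point lies on
$\Lambda_{2,(\alpha_1)}$.  Continuing through all $t$ axes, we reach a point of
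the block at which $P$ is nonzero.  Hence the function in~\eqref{eq:step1} is
nonnegative.  It depends only on the entries on the at most $L$ lines, since
these lines contain $v$ and the block.

\emph{Step 2: misses are rare.}  Fix $(\tau,\alpha)$ and let $(u,z)$ be uniform.
Conditionally on $(u_\tau,z)$, the vector
$(u_1+z_{\alpha_1},\ldots,u_{\tau-1}+z_{\alpha_{\tau-1}})$ is uniform.  The line
$\Lambda=\Lambda_{\tau,\alpha}$ is therefore independent of the $3g$ numbers
$u_\tau+z_1,\ldots,u_\tau+z_{3g}$, which are themselves independent and uniform.
Let $\zeta_\Lambda(P)$ be the fraction of zeros of $P$ on $\Lambda$.  Then
\begin{equation}
    \ell^{-3}-\E_{u,z}M_{\tau,\alpha}
    =\E_\Lambda\bigl[h^{-3g}-\one[P|_\Lambda\ne0]\,\zeta_\Lambda(P)^{3g}\bigr]
    \succeq_\ell0.
    \label{eq:step2}
\end{equation}
Indeed, each bracket depends on one line, and it is nonnegative because
$P|_\Lambda\in C_0$.

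\emph{Step 3: from a block to code symbols.}  A nonzero polynomial of degree
less than $L$ has fewer than $L$ roots.  So for each $(u,z)$,
\begin{equation}
    \E_y\one[c_{u,z,y}(P)\ne0]+\frac Lq-\one[P|_{B(u,z)}\ne0]\succeq_L0.
    \label{eq:step3}
\end{equation}

Average \eqref{eq:step1} and \eqref{eq:step3} over $(u,z)$, and add
\eqref{eq:step2} for every $(\tau,\alpha)$.  The block indicators and the
$M_{\tau,\alpha}$ cancel, and the constants sum to at most
$L/q+L\ell^{-3}=\eta_1$.  Adding a nonnegative constant gives~\eqref{eq:entry}.

Now let $(v^1,\ldots,v^L)$ be the block of coordinate $j$.  Put
$I_0=\one[c_j(P)=0]$.  For $\nu\in[L]$, let $I_\nu$ be the indicator that
$c_j(P)\ne0$ and that $\nu$ is the first index with $P(v^\nu)\ne0$.  These
indicators sum to one and depend on at most $L$ entries.  Moreover,
\[
    \wt(c(P))+\eta_1-\one[c_j(P)\ne0]
    =I_0\cdot\bigl(\wt(c(P))+\eta_1\bigr)
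    +\sum_{\nu=1}^LI_\nu\,\Phi_{v^\nu}(P).
\]
We have $\wt(c(P))+\eta_1\succeq_L0$ and $\Phi_{v^\nu}\succeq_{L\ell}0$.
Multiplying a summand by one of the indicators preserves nonnegativity and adds
at most $L$ entries.  This proves the lemma.
\end{proof}

\subsection{The tensor power}

\begin{proof}[Proof of Proposition~\ref{prop:code}]
Choose $g\ge2$ with $(g^2-g)/(g^2+3g+3)\ge1-\theta$.  From now on $g$, $t$ and
$L$ are constants.  Given a large $m$, choose the power of two $h$ so that
\[
    \sqrt{\log m}\le\ell=h^g<2^g\sqrt{\log m}.
\]
Then $\eta_1<1$, so $\dim C_1=\ell^{g^2-g}\ge n_1^{1-\theta}$.  Let $T$ be the
largest integer with $n_1^T\le m^{1-\theta}$, and put
\[
    C=C_1^{\otimes T},\qquad n=n_1^T,\qquad\eta=\frac{2L}{\sqrt{\log m}}.
\]
Since $n_1=(\log m)^{O(1)}$, we have $n=m^{1-\theta-o(1)}$.  Hence
$\dim C\ge n^{1-\theta}\ge m^{1-2\theta}$ for large $m$.  As $q=\ell^3$, this
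proves (i).

The restriction of $c\in C$ to an axis-parallel line of $[n_1]^T$ is a word of
$C_1$.  By injectivity it equals $c(P)$ for a unique array $P$, which depends
linearly on $c$.  For each such line, and each list of $w=2L\ell$ points of
$\Z_\ell^t$, take as a view the list of entries of $P$ at those points.  Add the
$n$ coordinate maps.  There are at most $Tn\ell^{tw}+n$ views.  Each has at most
$q^w$ cells, all of the same density.  Now $T\le\log m$ and
\[
    \ell^{tw}q^w=\exp\bigl(O(\sqrt{\log m}\,\log\log m)\bigr)=m^{o(1)},
\]
which proves (ii).

For (iii), fix $j=(j_1,\ldots,j_T)\in[n_1]^T$.  For $0\le\tau\le T$, let
\[
    \Psi_\tau(c)=\E_{i_1,\ldots,i_\tau}\,
    \one[c_{(i_1,\ldots,i_\tau,j_{\tau+1},\ldots,j_T)}\ne0],
\]
where $i_1,\ldots,i_\tau$ are independent and uniform in $[n_1]$.  Thus
$\Psi_0(c)=\one[c_j\ne0]$ and $\Psi_T(c)=\wt(c)$.  The function
$\Psi_\tau+\eta_1-\Psi_{\tau-1}$ is the average, over $i_1,\ldots,i_{\tau-1}$,
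of the function in Lemma~\ref{lem:base} for coordinate $j_\tau$ on the line
\[
    (i_1,\ldots,i_{\tau-1},\;\cdot\;,j_{\tau+1},\ldots,j_T).
\]
A nonnegative function of a view is certified, so this average is certified.
Summing over $\tau$ shows that $\wt(c)+T\eta_1-\one[c_j\ne0]$ is certified.
Finally, $T\eta_1\le2L(\log m)/\ell^3\le\eta$, and nonnegative constants are
certified.
\end{proof}

\section{Value-Query Lower Bound}
\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Proposition~\ref{prop:code} with $\theta=\delta/3$.  Let $\mathcal Z$ be
the set of cells, $\rho$ their least density, $K=\dim C$, and $M=1/(\eta\rho)$.
Then $M=m^{o(1)}$ and $M\to\infty$.  Take $m_0$ large enough that, for
$m\ge m_0$,
\begin{equation}
\begin{gathered}
    12\eta\le(\log m)^{-1/3}\le\tfrac14,\qquad
    M\ge7,\qquad 2M+1\le m^\delta,\\
    M^2|\mathcal Z|\le m,\qquad 4q\le m,\qquad K\ge64\,q\,m^{1-\delta}.
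\end{gathered}
\label{eq:large}
\end{equation}
We construct the instances for $\varepsilon=1$ and rescale afterwards.

\emph{Variables.}
For $c\in C$, let $\phi(c)=(\one[c\in Z])_{Z\in\mathcal Z}$.  The variable $x$
ranges over the affine hull of $\phi(C)$ in $\R^{\mathcal Z}$.  Identify this
hull isometrically with $\R^{d_0}$, placing the origin at the centroid of
$\phi(C)$.  We have $d_0\le|\mathcal Z|\le d$, and the rows will ignore the other
$d-d_0$ coordinates.

Each $x_Z$ is a $1$-Lipschitz affine function of $x$.  The cells of any one view
partition $C$, so the corresponding $x_Z$ sum to one.  For $j\in[n]$ and
$\sigma\in\F_q$, write $x_{j,\sigma}$ for the coordinate of the cell
$\{c\in C:c_j=\sigma\}$.  Put $x_{j,\sigma}=0$ if that set is empty.

\emph{Rows.}
Let $B=\lfloor N/(4kq)\rfloor$, so that $B\ge N/(8kq)$.  A \emph{group} is a pair
$(j,\iota)\in[n]\times[\lceil k/n\rceil]$.  Since $n\le k$, the number of groups
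lies between $k$ and $2k$.  An instance is specified by a secret $c^\star\in C$
and by a mark $u^\star(j,\iota)\in[B]$ for each group.  It has the following
rows.
\begin{itemize}
    \item For each $Z\in\mathcal Z$, there are $k$ copies of the \emph{wall}
    $-Mx_Z$.
    \item For each group $(j,\iota)$, each $u\in[B]$ and each $\sigma\in\F_q$,
    there is one row
    \[
        f_{j,\iota,u,\sigma}(x)=
        \begin{cases}
        4(1-x_{j,\sigma}),&u=u^\star(j,\iota)\text{ and }\sigma=c_j^\star,\\
        4(1-x_{j,\sigma})-10,&\text{otherwise.}
        \end{cases}
    \]
    We call a row \emph{marked} in the first case and \emph{unmarked} in the
    second.
\end{itemize}
There are at most $N/2$ walls because $|\mathcal Z|\le m/2\le N/(2k)$.  There
are at most $2kBq\le N/2$ other rows.  Fill up to $N$ rows with the constant
$-1$.  The slopes do not depend on the secret or the marks.

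\emph{The minimum.}
Put $e_j(x)=1-x_{j,c_j^\star}$ and $\bar e(x)=n^{-1}\sum_je_j(x)$.  The marked
rows are the functions $4e_j$, each repeated $\lceil k/n\rceil$ times.  At
$\phi(c^\star)$ they vanish and all other rows are nonpositive.  At any point
where all walls are negative,
$e_j(x)=\sum_{\sigma\ne c_j^\star}x_{j,\sigma}\ge0$.  Hence $F\ge0$ everywhere,
and $\phi(c^\star)$ is a minimizer with value $0$.

This minimizer has norm at most $\sqrt{|\mathcal Z|}$, and the slopes have norm
at most $M$.  By~\eqref{eq:large}, the product of these bounds is at most
$\sqrt m\le GR/\varepsilon$.  Multiplying the rows by $\varepsilon$ and rescaling
$x$ therefore gives the required $G$ and $R$.  For either choice of $\X$, the
near-optimal set is contained in $\{F\le1\}$ in the present normalization.  It
suffices to verify the remaining properties on that set.

\emph{Width and near-activity.}
Let $F(x)\le1$.  The walls give
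\begin{equation}
    x_Z\ge-\eta\rho\ge-\eta\,\mu(Z)\qquad(Z\in\mathcal Z).
    \label{eq:walls}
\end{equation}
Summing over the other cells of a view shows that $-\eta\le x_Z\le1+\eta$.  All
rows therefore lie in $[-2M,1]$, so the width is at most $m^\delta$.  Also, the
unmarked and constant rows are negative, so none of them is maximal.

Cells are fibers of linear maps, so $\mathcal Z$ is closed under translation by
codewords.  Applying (iii) to $c-c^\star$ gives, for each $j$, coefficients
$\lambda_Z\ge0$ with
\begin{equation}
    \frac1n\sum_{l=1}^n\one[c_l\ne c_l^\star]+\eta-\one[c_j\ne c_j^\star]
    =\sum_Z\lambda_Z\one[c\in Z]\qquad(c\in C).
    \label{eq:identity}
\end{equation}
Averaging over $c$ gives $\sum_Z\lambda_Z\mu(Z)\le1+\eta\le2$.  Both sides
of~\eqref{eq:identity} are affine functions of $\phi(c)$, so the identity
extends to the affine hull.  With~\eqref{eq:walls}, it yields
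\[
    \bar e(x)+\eta-e_j(x)=\sum_Z\lambda_Zx_Z\ge-2\eta.
\]

If a wall is maximal at $x$, its $k$ copies give $\AT_k(x)=F(x)$.  Otherwise
\[
    F(x)=4\max_je_j(x)\le4\bar e(x)+12\eta.
\]
There are at least $k$ marked rows and their average is $4\bar e(x)$, so
$\AT_k(x)\ge4\bar e(x)$.  In both cases
$F(x)-\AT_k(x)\le12\eta\le(\log m)^{-1/3}$.

\emph{A solution determines the secret.}
If $F(x)\le1$, then $x_{j,c_j^\star}\ge3/4$ for all $j$.  By~\eqref{eq:walls},
the sum of $x_{j,\sigma}$ over any two distinct symbols is at most
$1+\eta<3/2$.  Thus a given point is $1$-optimal for at most one secret,
whatever the marks are.

\emph{Queries.}
Draw the secret and the marks independently and uniformly.  By averaging, we may
fix the algorithm's randomness so that it succeeds with probability at least
$2/3$ under this distribution.

Subgradient queries carry no information, nor do value queries to walls or
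constant rows.  Answer a value query to $f_{j,\iota,u,\sigma}$ with the following
stronger oracle.  It reports whether $u=u^\star(j,\iota)$, and if so, it also
reveals $c_j^\star$.  These answers determine the requested value.  Call the
first successful query in a group a \emph{hit}, and let $H$ be the number of
hits.

Given the history, the mark of a group without a hit is uniform among the values
of $u$ not yet tried there.  So a query in a group with fewer than $B/2$ earlier
queries is a hit with conditional probability at most $2/B$.  At most
$2\mathsf Q_{\rm val}/B$ groups receive $B/2$ or more queries.  Hence
\[
    \E H\le4\mathsf Q_{\rm val}/B.
\]

For fixed marks, the computation is a decision tree that branches only at hits,
with at most $q$ branches at each.  It has at most $q^{K-1}$ leaves reached with
$H\le K-1$.  Each leaf is correct for at most one of the $q^K$ secrets.
Therefore
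\[
    \frac23\le\frac1q+\mathbb P(H\ge K)
    \le\frac1q+\frac{4\mathsf Q_{\rm val}}{BK}.
\]
Since $q\ge8$, we conclude from~\eqref{eq:large} that
\[
    \mathsf Q_{\rm val}\ge\frac{BK}{8}\ge\frac{NK}{64kq}
    \ge\frac Nk\,m^{1-\delta}.\qedhere
\]
\end{proof}

\section{Chebyshev Derivation}
\label{app:chebyshev}

\begin{proof}[Proof of Corollary~\ref{cor:chebyshev}]
Part (a) is Theorem~\ref{thm:quadratic} with $r=1$.

For (b), use the $2N$ affine rows $\pm(\langle a_i,x\rangle-y_i)$.  Their $N$
largest values are the absolute residuals, so $F$ and $\AT_k$ are unchanged.
Their width on $\X_\varepsilon$ is $W\le2(F^\star+\varepsilon)$, and hence
$\varepsilon^3/(W+\varepsilon)^2\ge\xi^3F^\star/25$.  For a small enough $c_0$,
Theorem~\ref{thm:linear} applies.  A uniform signed row is obtained from a
uniform pair $(a_i,y_i)$ and a random sign.

For (c), take the instances of Theorem~\ref{thm:lower} on $\R^d$ with
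$\varepsilon=1$ and $GR=\sqrt m$.  Replace each row $f_i$ by
$\widetilde f_i=|f_i+m^\delta|$.  The new maximum satisfies
$\widetilde F\ge F+m^\delta$ everywhere.  On $\{F\le1\}$, the width bound and
$F\ge0$ give $f_i\ge-m^\delta$, so $\widetilde f_i=f_i+m^\delta$ there.  The new
optimum is thus $m^\delta$, while the $1$-optimal set and its gap are unchanged.
Absolute accuracy $1$ is relative accuracy $\xi=m^{-\delta}$.  All instances
have the same design matrix, and reading $y_i=-b_i-m^\delta$ is equivalent to
one value query to $f_i$.
\end{proof}

\end{document}
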